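\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\LFD}{L^{\rm FD}}
\newcommand{\LCE}{L^{\rm CE}}
\newcommand{\lFD}{\ell^{\rm FD}}
\newcommand{\lCE}{\ell^{\rm CE}}
\newcommand{\lPE}{\ell^{\rm PE}}
\newcommand{\lSI}{\ell^{\rm SI}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}

\begin{document}

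\begin{center}
{\bf\LARGE Learning Competitive Equilibria with Bandit Feedback:\\[4pt] A Correction and a Short Proof}

\vspace*{.3in}
Claude. Autonomous unpublished manuscript
\vspace*{.2in}
\end{center}

A mechanism that divides $m$ resources among $n$ agents may have to learn their utilities from noisy feedback. Guo, Kandasamy, Gonzalez, Jordan and Stoica evaluate such mechanisms by two losses, one for competitive equilibrium (CE) and one for fair division (FD). Their main theorem asserts that a sampling algorithm keeps both at $\widetilde O(\sqrt T)$ over $T$ rounds. We show that this theorem is false as stated, and we give a short proof of a corrected version. The sampling algorithm has linear loss of both kinds in a two-agent economy, and with linear utilities every algorithm has worst-case CE loss $\Omega(T^{2/3})$. Once sampling is replaced by optimism, the strongest form of the asserted bound, $O(nm\sqrt T\log(nT/\delta))$, holds for the FD loss in the original model, and for the CE loss under a curvature condition.

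\section{Introduction}

In an exchange economy, agents trade their endowments at common prices. The allocation at a competitive equilibrium is efficient and leaves no agent worse off than she started, which makes it a natural target for a central allocator. Guo et al.~\cite{guo} ask how to approach this target when the allocator sees only a noisy utility for each bundle it hands out.

Their algorithm explores for $M$ initial sub-phases. In each later round it samples a utility for every agent and plays an equilibrium of the sampled economy. Their main theorem \cite[Theorem~4.1]{guo} asserts that, for generalized linear utilities and any $M\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\LFD_T,\ \LCE_T\;=\;O\Big(n\Big(m+\frac{m^2}{\sqrt M}\Big)\sqrt T\,\log\frac{nT}{\delta}\Big).
\end{equation}
Its companion \cite[Theorem~4.2]{guo} asserts the same in expectation, with logarithmic factor $\log T$, when $T>M\max(m^2,n)$.

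\subsection{Contributions \& summary of results}

Our aim is a simple proof of~\eqref{eq:claim}. We do not prove the statement as printed, because it is false. We prove its bound after two changes, and we show that each change is needed.

\paragraph{The algorithm must change.} In a fixed economy satisfying all the assumptions of~\cite{guo}, both losses of the sampling algorithm grow linearly in $T$, for every $M$ (Theorem~\ref{thm:linear}). A one-line optimistic rule achieves $\LFD_T=O(nm\sqrt T\log(nT/\delta))$, which implies the FD bound in~\eqref{eq:claim} for every $M$. It needs neither concavity nor the existence of an equilibrium (Theorem~\ref{thm:main}(a)).

\paragraph{The CE bound needs another hypothesis.} The model includes linear utilities, for which no algorithm has worst-case CE loss $o(T^{2/3})$ (Theorem~\ref{thm:minimax}). For exp-concave features, a second optimistic rule achieves $O(nm\sqrt T\log(nT/\delta))$ for both losses, with a constant that depends on the curvature. For merely concave features it achieves the optimal exponent $2/3$ (Theorem~\ref{thm:main}(b),(c)).

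\paragraph{The proof is short.} The upper bounds take five short lemmas, of which the FD bound uses three; the argument in~\cite{guo} has sixteen. The only probabilistic step is a standard confidence bound. There are no anti-concentration estimates, $\chi^2$ tails or sets of under-performing bundles, and there is no second martingale. We also show that $\lFD\le\lCE$ in every round, so the two losses do not need parallel analyses.

\subsection{Related work}

The model and both losses are due to Guo et al.~\cite{guo}, whose results we number as in the arXiv version. We know of no other proof of~\eqref{eq:claim} and of no earlier counterexample.

The closest argument to ours is that of Jagadeesan et al.~\cite{jagadeesan} for matching markets. They compute a stable outcome for upper confidence bounds (UCBs) and charge its instability to the confidence widths of the chosen pairs. We follow the same plan. Optimism is also used by Erginbas et al.~\cite{erginbas} for allocation with prices, and by Liu et al.~\cite{liu}, who combine it with equilibrium computation in a Markov extension of the present model. Guo et al.\ considered UCBs and set them aside, since an economy with UCB utilities may have no equilibrium. We avoid that obstacle with two classical tools: the egalitarian bargaining rule of Kalai~\cite{kalai}, and the approximate equilibria of Starr~\cite{starr}.

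Our statistical tools are standard for linear and generalized linear bandits~\cite{abbasi,dani,filippi}. The idea that curvature lets forced exploration reach a $\sqrt T$ rate comes from Rusmevichientong and Tsitsiklis~\cite{rt}. Theorem~\ref{thm:minimax} uses the usual two-point method~\cite{ls}. Procaccia et al.~\cite{psz} find a $T^{2/3}$ rate in a different problem, welfare maximization under fairness constraints.

\section{Background}

\subsection{Exchange economies}

There are $n$ agents and one unit of each of $m$ divisible resources. A \emph{bundle} is a point of $[0,1]^m$. Agent $i$ has a utility $u_i:[0,1]^m\to[0,1]$ and owns a bundle $e_i$, where $\sum_ie_i=\vone$. The set $\cX$ of feasible allocations consists of the tuples of bundles $x=(x_1,\dots,x_n)$ with $\sum_ix_i\le\vone$. Prices $p$ lie in the probability simplex of $\RR^m$. We write
\[
B(p,b)=\{z\in[0,1]^m:\ p^\top z\le p^\top b\},\qquad V_i(p)=\max_{z\in B(p,e_i)}u_i(z).
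\]

\begin{definition}
A \emph{competitive equilibrium} is a pair $(x,p)$ such that $x\in\cX$ and each $x_i$ maximizes $u_i$ over $B(p,e_i)$.
\end{definition}

\subsection{Fair division}

An allocation $x$ has the \emph{sharing incentive} (SI) property if $u_i(x_i)\ge u_i(e_i)$ for all $i$. It \emph{dominates} $x'$ if $u_i(x_i)\ge u_i(x_i')$ for all $i$, with at least one inequality strict. The \emph{Pareto-efficient} set $\mathcal{PE}$ consists of the feasible allocations that no feasible allocation dominates.

\section{Online Learning Formulation}

In round $t$ the mechanism chooses $x_t\in\cX$ and prices $p_t$, and then observes a number $y_{t,i}$ from each agent. Given the past and $(x_t,p_t)$, the noise $y_{t,i}-u_i(x_{t,i})$ is centered and $\sigma$-sub-Gaussian.

\subsection{Losses}

With $a^+=\max(a,0)$, the losses of~\cite{guo} are
\begin{align*}
\lCE(x,p)&=\sum_i\big(V_i(p)-u_i(x_i)\big)^+, &
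\lSI(x)&=\sum_i\big(u_i(e_i)-u_i(x_i)\big)^+,\\
\lPE(x)&=\inf_{x'\in\mathcal{PE}}\sum_i\big(u_i(x'_i)-u_i(x_i)\big)^+, &
\lFD(x)&=\max\big(\lSI(x),\lPE(x)\big).
\end{align*}
Each is at most $n$. The cumulative losses are $\LCE_T=\sum_{t\le T}\lCE(x_t,p_t)$ and $\LFD_T=\sum_{t\le T}\lFD(x_t)$.

\subsection{Model and assumptions}\label{sec:model}

As in~\cite{guo}, the utilities are
\[
u_i(z)=\mu\big(\theta_i^{*\top}\phi(z)\big),\qquad \phi(z)=\big(\phi_1(z_1),\dots,\phi_m(z_m)\big),\qquad \theta_i^*\in\Theta\subset[\tmin,\infty)^m,
\]
where $\tmin>0$ and only the $\theta_i^*$ are unknown. The link $\mu:\RR_+\to[0,1]$ is increasing, continuously differentiable and $L_\mu$-Lipschitz. It satisfies $\dot\mu(\theta^\top\phi(z))\ge C_\mu>0$ for every $\theta\in\Theta$ and every bundle $z$.

The features $\phi_j$ are continuous and strictly increasing; Guo et al.\ likewise take utilities to be strictly increasing and maxima over budget sets to be attained. We normalize $\phi_j(0)=0$ and $\phi_j(1)=1$. This holds in all their examples, and it is what makes their initialization give a design matrix $\succeq MI$. The FD bound does not need it (Appendix~\ref{app:norm}).

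The values $\theta^\top\phi(z)$ fill an interval containing $0$. Hence $C_\mu\|\theta\|_1\le\mu(\|\theta\|_1)-\mu(0)\le1$ for $\theta\in\Theta$, and $\Theta$ has Euclidean diameter at most $2/C_\mu$. Passing to its closure, we take $\Theta$ compact. The following condition is not in~\cite{guo}, and we assume it only where we say so.

\begin{definition}
For $\gamma>0$, the features are \emph{$\gamma$-exp-concave} if every $e^{\gamma\phi_j}$ is concave.
\end{definition}

Such features are concave. For smooth features the condition reads $-\phi_j''\ge\gamma(\phi_j')^2$.

\begin{example}
Both nonlinear families in the experiments of~\cite{guo} qualify. The CES feature $s^\rho$ with $0<\rho<1$ has $\gamma=(1-\rho)/\rho$. The Amdahl feature $s/(a+(1-a)s)$ with $0<a<1$ has $\gamma=2(1-a)$.
\end{example}

\section{Algorithm and Theoretical Results}

Fix $\delta\in(0,1)$. Write $\phi_{s,i}=\phi(x_{s,i})$ and $\|v\|_A^2=v^\top Av$, and put
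\[
Q_{t,i}=I+\sum_{s<t}\phi_{s,i}\phi_{s,i}^\top,\qquad
S_{t,i}(\theta)=\sum_{s<t}\big(y_{s,i}-\mu(\theta^\top\phi_{s,i})\big)\phi_{s,i},\qquad
\beta_t=\sigma\sqrt{m\log t+2\log\tfrac n\delta}.
\]
The confidence set and the optimistic utility of agent $i$ are
\begin{equation}\label{eq:ucb}
\Theta_{t,i}=\big\{\theta\in\Theta:\ \|S_{t,i}(\theta)\|_{Q_{t,i}^{-1}}\le\beta_t\big\},\qquad
U_{t,i}(z)=\max_{\theta\in\Theta_{t,i}}\mu\big(\theta^\top\phi(z)\big).
\end{equation}
If $\Theta_{t,i}$ is empty we use $\Theta$ instead. The function $U_{t,i}$ is continuous, but it need not be concave.

\begin{algorithm}[ht]
\caption{Optimistic fair division}\label{alg:fd}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Allocate $x_t\in\argmax_{x\in\cX}\ \min_i\big(U_{t,i}(x_i)-U_{t,i}(e_i)\big)$, with arbitrary prices.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the CE loss we also need prices and some forced exploration. Let $k=\max(m,n)$. A \emph{sweep} plays the role of an initialization sub-phase in~\cite{guo}. It lasts $k$ rounds. In its $h$-th round, agent $i$ receives all of resource $j$ if $j\equiv i+h\pmod k$, and none of it otherwise. These allocations are feasible, and a sweep adds $I$ to every $Q_{t,i}$. To keep all budgets positive we perturb the endowments, and define the optimistic demands by
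\[
e_{t,i}=\Big(1-\frac1t\Big)e_i+\frac{\vone}{nt},\qquad D_{t,i}(p)=\argmax_{z\in B(p,e_{t,i})}U_{t,i}(z).
\]

\begin{algorithm}[ht]
\caption{Optimistic equilibrium}\label{alg:ce}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a positive nondecreasing schedule $(M_t)_{t\ge1}$. Set $N\leftarrow0$.
\FOR{$t=1,2,\dots$}
\IF{no sweep is under way and $N+1<M_t$}
\STATE Start a sweep and set $N\leftarrow N+1$.
\ENDIF
\IF{a sweep is under way}
\STATE Play its next round, with arbitrary prices.
\ELSE
\STATE (\emph{Market round.}) Choose $p_t$ and $x_t\in\cX$ such that $x_{t,i}\in\conv D_{t,i}(p_t)$ for all agents, and $x_{t,i}\in D_{t,i}(p_t)$ for all but at most $m$ agents. Lemma~\ref{lem:starr} shows that this is possible.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{On the algorithm design:} The FD loss does not involve prices, so Algorithm~\ref{alg:fd} can replace the search for an equilibrium by a maximization. Algorithm~\ref{alg:ce} uses an equilibrium of the convexified optimistic economy, and its sweeps serve only the few agents whom convexification affects. Both rules solve non-convex problems, which may be harder than the equilibrium computation in~\cite{guo}. Like~\eqref{eq:claim}, our guarantees concern the loss and not the running time.

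\subsection{Upper bounds on the loss}

Below, $O(\cdot)$ hides constants that depend only on $\sigma$, $L_\mu$ and $C_\mu$.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, each of the following holds with probability at least $1-\delta$, simultaneously for all $T\ge2$. Write $\Lambda=\log(nT/\delta)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:fd} has $\LFD_T=O\big(nm\sqrt T\,\Lambda\big)$.
\item[(b)] If the features are $\gamma$-exp-concave, Algorithm~\ref{alg:ce} with $M_t=\frac mk\sqrt{t/(\gamma\tmin)}$ has
\[
\LFD_T\le\LCE_T=O\Big(\big(1+(\gamma\tmin)^{-1/2}\big)\,nm\sqrt T\,\Lambda\Big).
\]
\item[(c)] If the features are concave, Algorithm~\ref{alg:ce} with $M_t=t^{2/3}$ has $\LFD_T\le\LCE_T=O\big(nkT^{2/3}\Lambda\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exp}
Fix $T\ge\max(n,2)$ and take $\delta=1/T$. Then the bounds of Theorem~\ref{thm:main} hold for the expected losses, with $\log T$ in place of $\Lambda$.
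\end{theorem}

The second theorem follows from the first, since the failure event contributes at most $nT\delta=n$ and $\Lambda\le3\log T$. We display the curvature factor in (b) because $\tmin\le1/(mC_\mu)$, so it matters when comparing economies with different $m$.

\paragraph{Proof sketch.} The optimism gaps $U_{t,i}(x_{t,i})-u_i(x_{t,i})$ sum to $O(nm\sqrt T\Lambda)$, however the allocations are chosen (Appendix~\ref{app:tech}). In a market round, these gaps pay for all but $\min(m,n)$ agents. Each remaining agent holds a mixture of demands for nearly correct parameters, and curvature makes her loss quadratic in the parameter error (Appendix~\ref{app:ce}). Finally, the FD loss is at most the shortfall from any utility vector that is above the endowment utilities and cannot be strictly beaten for all agents at once. Both $(U_{t,i}(x_{t,i}))_i$ in Algorithm~\ref{alg:fd} and $(V_i(p))_i$ are such vectors (Appendix~\ref{app:fd}).

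\subsection{Lower bounds on the loss}

The \emph{sampling algorithm} \cite[Algorithm~1]{guo} starts with $t_0=Mk$ rounds that make $\widetilde Q_{t,i}=Q_{t,i}-I$ invertible. In each later round it lets $\bar\theta_{t,i}$ minimize $\|S_{t,i}(\theta)\|_{\widetilde Q_{t,i}^{-1}}$ over $\Theta$, and draws
\[
\theta'_{t,i}\sim\mathcal N\big(\bar\theta_{t,i},\,\alpha_t^2\widetilde Q_{t,i}^{-1}\big),\qquad
\alpha_t^2=\frac{4\kappa^2\sigma^2}{C_\mu^2}\,m\log t\,\log\frac m{\delta_t}.
\]
Here $\kappa=3+2\log(1+2m)$, and the $\delta_t\in(0,1]$ are inputs. It then takes the point $\theta_{t,i}$ of $\Theta$ nearest to $\theta'_{t,i}$, and plays a CE for the parameters $(\theta_{t,i})_i$.

\begin{theorem}\label{thm:linear}
There is an economy as in Section~\ref{sec:model}, with $n=2$, $m=3$ and standard Gaussian noise, that has the following properties. The set $\Theta$ is a cube, the features are strictly concave, and every parameter profile has a unique CE. For every $M$ there is $c>0$ such that, for every choice of $(\delta_t)$, the sampling algorithm satisfies
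\[
\EE[\LFD_T]\ge c\,(T-t_0)\quad\text{for all }T,\qquad \liminf_{T\to\infty}\LFD_T/T\ge c\quad\text{almost surely}.
\]
The same holds for $\LCE_T$.
\end{theorem}

\begin{theorem}\label{thm:minimax}
Let $n=3$, $m=2$, $e_i=(\frac13,\frac13)$, $\Theta=[\frac12,\frac32]^2$, $\phi_j(s)=s$ and $\mu(s)=s/4$ on $[0,3]$, with standard Gaussian noise. For every $T$ and every algorithm, there are parameters in $\Theta$ for which $\EE[\LCE_T]\ge T^{2/3}/4000$. The same holds for $\phi_j(s)=s^\rho$ when $\rho<1$ is close enough to $1$, depending on $T$.
\end{theorem}

Theorem~\ref{thm:linear} contradicts both theorems of~\cite{guo}, for both losses, even if their constants may depend on the economy. Theorem~\ref{thm:minimax} shows that the exponent in Theorem~\ref{thm:main}(c) is optimal. It also shows that the dependence on $\gamma$ in (b) cannot be removed, even when demands are unique. The proofs are in Appendix~\ref{app:lower}, and Appendix~\ref{app:gap} locates the faulty steps in the original argument.

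\section{Conclusion}

Fair and efficient allocations can be learned at the rate asserted in~\cite{guo}, by optimism and without prices. Equilibrium prices are harder to learn: the optimal exponent is $2/3$ for concave features, and curvature restores the $\sqrt T$ rate. We leave open whether the bounds of Theorem~\ref{thm:main} can be attained in polynomial time.

\appendix

\section{Technical Lemmas}\label{app:tech}

The two lemmas here are standard~\cite{abbasi,dani,filippi} and hold for every allocation rule. We include their proofs. Let $\cE$ be the event that $\|S_{t,i}(\theta_i^*)\|_{Q_{t,i}^{-1}}\le\beta_t$ for all $t$ and $i$. On $\cE$ we have $\theta^*_i\in\Theta_{t,i}$, and hence $U_{t,i}\ge u_i$. Since $\operatorname{tr}Q_{t,i}\le mt$, we always have $\det Q_{t,i}\le t^m$.

\begin{lemma}\label{lem:event}
$\PP(\cE)\ge1-\delta$.
\end{lemma}

\begin{proof}
Fix $i$, and write $S_t=S_{t,i}(\theta^*_i)$ and $Q_t=Q_{t,i}$. For each $\lambda\in\RR^m$, the process $\exp\big(\lambda^\top S_t/\sigma-\frac12\lambda^\top(Q_t-I)\lambda\big)$ is a nonnegative supermartingale starting at $1$. So is its average over $\lambda\sim\mathcal N(0,I)$, which equals
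\[
(\det Q_t)^{-1/2}\exp\Big(\|S_t\|^2_{Q_t^{-1}}\big/(2\sigma^2)\Big).
\]
By Ville's maximal inequality, this ever exceeds $n/\delta$ with probability at most $\delta/n$. Now use $\det Q_t\le t^m$ and take a union bound over $i$.
\end{proof}

Define the optimism gap $g_{t,i}=U_{t,i}(x_{t,i})-u_i(x_{t,i})$, and put
\[
R_T=\frac{2(1+\beta_T)}{C_\mu}=O\big(\sqrt{m\Lambda}\big),\qquad
W_T=nL_\mu R_T\sqrt{2mT\log(T+1)}=O\big(nm\sqrt T\Lambda\big).
\]

\begin{lemma}\label{lem:gaps}
On $\cE$, we have $\|\theta-\theta_i^*\|_{Q_{t,i}}\le R_T$ for all $t\le T$, all $i$ and all $\theta\in\Theta_{t,i}$. Moreover, $g_{t,i}\ge0$ and $\sum_{t\le T}\sum_ig_{t,i}\le W_T$.
\end{lemma}

\begin{proof}
Drop the index $i$ and let $\Delta=\theta-\theta^*$. The mean value theorem and Cauchy--Schwarz give
\[
C_\mu\sum_{s<t}(\Delta^\top\phi_s)^2\le\Delta^\top\big(S_t(\theta^*)-S_t(\theta)\big)\le2\beta_t\|\Delta\|_{Q_t}.
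\]
The diameter bound gives $C_\mu\|\Delta\|_2^2\le2\|\Delta\|_{Q_t}$. Adding the two inequalities proves the first claim.

Let $b_t=\|\phi_t\|_{Q_t^{-1}}$. By the first claim, $0\le g_t\le\min(1,L_\mu R_Tb_t)\le L_\mu R_T\min(1,b_t)$, where we used $L_\mu R_T\ge1$. Since $\det Q_{t+1}=(1+b_t^2)\det Q_t$,
\[
\sum_{t\le T}\min(1,b_t^2)\le2\sum_{t\le T}\log(1+b_t^2)=2\log\det Q_{T+1}\le2m\log(T+1).
\]
Apply Cauchy--Schwarz and sum over the agents.
\end{proof}

\section{Bounding $\LCE$}\label{app:ce}

We first check that a market round can be played. This is Starr's construction~\cite{starr}, and it rests on two classical facts.

\emph{Gale--Nikaido--Debreu lemma}~\cite{debreu}. Let $Z$ be a bounded correspondence from the simplex to $\RR^m$, with closed graph and nonempty convex values. If $p^\top z\le0$ whenever $z\in Z(p)$, then some $Z(p)$ contains a vector $z\le0$.

\emph{Shapley--Folkman lemma}~\cite{starr}. Let $D_1,\dots,D_n\subset\RR^m$. Every point of $\sum_i\conv D_i$ can be written as $\sum_ix_i$, with $x_i\in\conv D_i$ for all $i$ and $x_i\in D_i$ for all but at most $m$ indices.

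\begin{lemma}\label{lem:starr}
A pair $(x_t,p_t)$ as required in a market round exists.
\end{lemma}

\begin{proof}
Since $p^\top e_{t,i}>0$ on the simplex, the budget set $B(p,e_{t,i})$ varies continuously with $p$. By the maximum theorem~\cite{berge}, $D_{t,i}$ has nonempty values and closed graph. Hence $Z(p)=\sum_i\conv D_{t,i}(p)-\vone$ has closed graph. The budget constraints and $\sum_ie_{t,i}=\vone$ give $p^\top z\le0$ on $Z(p)$. The first fact yields $p_t$ and a point of $\sum_i\conv D_{t,i}(p_t)$ that is at most $\vone$. The second splits this point as required.
\end{proof}

The next lemma bounds the cost of optimizing with the wrong parameter. Put $\omega(\eps)=\eps^2/(\gamma\tmin)$ in case (b) of Theorem~\ref{thm:main}, and $\omega(\eps)=\sqrt m\,\eps$ in case (c).

\begin{lemma}\label{lem:demand}
Let $\theta,\theta^*\in\Theta$ with $\|\theta-\theta^*\|_2\le\eps$, and let $z$ maximize $\theta^\top\phi$ over a convex set $K$ of bundles. Then $\theta^{*\top}\phi(z')-\theta^{*\top}\phi(z)\le\omega(\eps)$ for all $z'\in K$.
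\end{lemma}

\begin{proof}
Let $d=\phi(z')-\phi(z)\in[-1,1]^m$. Since $\theta^\top d\le0$, we have $\theta^{*\top}d\le(\theta^*-\theta)^\top d\le\sqrt m\,\eps$. This settles case (c).

In case (b), optimality of $z$ and concavity of $e^{\gamma\phi_j}$ give, for $0<s\le1$,
\[
0\ \ge\ \gamma\,\theta^\top\big(\phi(z+s(z'-z))-\phi(z)\big)\ \ge\ \sum_j\theta_j\log\big(1+s(e^{\gamma d_j}-1)\big).
\]
Dividing by $s$ and letting $s\to0$, we get $\sum_j\theta_j(e^{\gamma d_j}-1)\le0$. For $a,b>0$, the maximum of $a\tau-b(e^\tau-1)$ over $\tau\in\RR$ is $a\log(a/b)-a+b\le(a-b)^2/b$. Therefore
\[
\gamma\,\theta^{*\top}d\ \le\ \sum_j\big(\theta_j^*\gamma d_j-\theta_j(e^{\gamma d_j}-1)\big)\ \le\ \sum_j\frac{(\theta_j^*-\theta_j)^2}{\theta_j}\ \le\ \frac{\eps^2}{\tmin}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for $\LCE$}

\begin{proof}
Work on $\cE$. At most $M_T$ sweeps start by round $T$, and together they cost at most $nkM_T$.

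Consider a market round $t$, so that $Q_{t,i}\succeq(N+1)I\succeq M_tI$. Let $K_i=B(p_t,e_{t,i})$. If $z\in B(p_t,e_i)$, then $(1-1/t)z\in K_i$, and $\phi((1-1/t)z)\ge(1-1/t)\phi(z)$ by concavity. Since $\|\theta^*_i\|_1\le1/C_\mu$, it follows that
\[
V_i(p_t)\le\max_{K_i}u_i+\frac{L_\mu}{C_\mu t}.
\]

If $x_{t,i}\in D_{t,i}(p_t)$, then $\max_{K_i}u_i\le\max_{K_i}U_{t,i}=u_i(x_{t,i})+g_{t,i}$.

At most $\min(m,n)$ agents remain. For such an agent, take any $z\in D_{t,i}(p_t)$, and let $\theta\in\Theta_{t,i}$ attain the maximum defining $U_{t,i}(z)$. For all $z'\in K_i$,
\[
\mu(\theta^\top\phi(z'))\le U_{t,i}(z')\le U_{t,i}(z)=\mu(\theta^\top\phi(z)),
\]
so $z$ maximizes $\theta^\top\phi$ over $K_i$. Lemma~\ref{lem:gaps} gives $\|\theta-\theta_i^*\|_2\le\eps_t:=R_T/\sqrt{M_t}$. By Lemma~\ref{lem:demand}, $z$ maximizes the concave function $\theta_i^{*\top}\phi$ over $K_i$ to within $\omega(\eps_t)$. So does $x_{t,i}$, which is a convex combination of such points. Thus $\max_{K_i}u_i\le u_i(x_{t,i})+L_\mu\omega(\eps_t)$.

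Summing over agents and rounds with Lemma~\ref{lem:gaps},
\[
\LCE_T\le W_T+\frac{nL_\mu}{C_\mu}(1+\log T)+nkM_T+\min(m,n)\,L_\mu\sum_{t\le T}\omega(\eps_t).
\]
In case (b), use $k\min(m,n)=nm$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. The last two terms then total at most $n(m+2L_\mu R_T^2)\sqrt{T/(\gamma\tmin)}$. In case (c) they total at most $n(k+\frac32L_\mu\sqrt m\,R_T)T^{2/3}$. Both bounds follow from $R_T^2=O(m\Lambda)$.
\end{proof}

\section{Bounding $\LFD$}\label{app:fd}

Call $v\in\RR^n$ a \emph{target} if $v_i\ge u_i(e_i)$ for all $i$, and no $z\in\cX$ satisfies $u_i(z_i)>v_i$ for all $i$.

\begin{lemma}\label{lem:target}
If $v$ is a target, then $\lFD(x)\le\sum_i(v_i-u_i(x_i))^+$ for every $x\in\cX$.
\end{lemma}

\begin{proof}
The bound on $\lSI$ is immediate. For $\lPE$, it suffices to find $z\in\mathcal{PE}$ with $u_i(z_i)\le v_i$ for all $i$. The feasible allocations satisfying these inequalities form a compact set that contains the endowment. Let $z$ maximize $\sum_iu_i(z_i)$ over this set.

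Suppose that some $z'\in\cX$ dominates $z$. Scale each $z_i'$ down until its utility equals $u_i(z_i)$. Some agent was strictly better off, so this frees a nonzero bundle. If $u_i(z_i)<v_i$ for some $i$, giving that agent a small part of the bundle contradicts the choice of $z$. Otherwise, sharing the bundle equally lifts every agent strictly above $v_i$, which is impossible for a target. Hence $z\in\mathcal{PE}$.
\end{proof}

\begin{corollary}\label{cor:compare}
$\lFD(x)\le\lCE(x,p)$ for all $x\in\cX$ and all prices $p$.
\end{corollary}

\begin{proof}
We check that $(V_i(p))_i$ is a target, as in the first welfare theorem. Clearly $V_i(p)\ge u_i(e_i)$. If $u_i(z_i)>V_i(p)$ for all $i$, then $p^\top z_i>p^\top e_i$ for all $i$, and summing shows that $z\notin\cX$.
\end{proof}

The SI half of this corollary is \cite[Lemma~C.1]{guo}.

\subsection{Proof of Theorem~\ref{thm:main} for $\LFD$}

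\begin{proof}
Corollary~\ref{cor:compare} completes parts (b) and (c). For part (a), work on $\cE$ and let $v_i=U_{t,i}(x_{t,i})$. The endowment is feasible and gives the objective of Algorithm~\ref{alg:fd} the value $0$, so $v_i\ge U_{t,i}(e_i)\ge u_i(e_i)$. If some $z\in\cX$ had $u_i(z_i)>v_i$ for all $i$, then $U_{t,i}(z_i)>U_{t,i}(x_{t,i})$ for all $i$, contradicting the choice of $x_t$. So $v$ is a target, and Lemmas~\ref{lem:target} and~\ref{lem:gaps} give
\[
\LFD_T\le\sum_{t\le T}\sum_ig_{t,i}\le W_T.\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In both examples $\mu$ is linear on the range of $\theta^\top\phi$ and stays below $1$ there. We extend it to an increasing, Lipschitz, continuously differentiable map $\RR_+\to[0,1]$. The noise variables are independent, and $\sigma=1$.

\subsection{Proof of Theorem~\ref{thm:linear}}

In this economy, the sample for agent~1 sets the relative price of resources 1 and 2. Yet she always receives equal amounts of the two, so her feedback never reveals which she prefers.

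\begin{proof}
Take $\Theta=[5,6]^3$, $\theta_1^*=\theta_2^*=(6,5,5)$, $\mu(s)=s/20$ on $[0,18]$, and
\[
\phi_1(s)=\phi_2(s)=f(s):=\min\Big(\frac{3\sqrt s}2,\frac{1+\sqrt s}2\Big),\qquad \phi_3(s)=\sqrt s.
\]
The endowments are $e_1=(0.77,\,0.73,\,0.9)$ and $e_2=\vone-e_1$. The features are strictly concave, so demands are unique. The function $f$ has a kink at $\frac14$, with superdifferential $\partial f(\frac14)=[\frac12,\frac32]$, and $f'(s)=1/(4\sqrt s)$ for $s>\frac14$.

\emph{Step 1: the equilibrium.} Fix any $\theta_1,\theta_2\in\Theta$. Endowments are positive and demands are unique, so the proof of Lemma~\ref{lem:starr} yields a CE. Let $(x,p)$ be any CE. The features have infinite slope at $0$, so each agent holds a positive amount of every resource, and hence less than all of it. It follows that prices are positive, budgets are spent, and $x_1+x_2=\vone$.

Rescale so that $p_3=1$, and put $w=x_{13}$ and $r_{ij}=\theta_{ij}/\theta_{i3}\in[\frac56,\frac65]$. The first-order conditions are
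\begin{equation}\label{eq:foc}
p_j\in2r_{ij}\sqrt{x_{i3}}\;\partial f(x_{ij})\qquad(i,j\in\{1,2\}).
\end{equation}
Applying~\eqref{eq:foc} to an agent with $x_{ij}\ge\frac12$ gives $p_j\le\frac{3\sqrt2}5<1$ for $j=1,2$. So the budget equation of agent~1 reads
\begin{equation}\label{eq:budget}
p_1\big(x_{11}-\tfrac34\big)+p_2\big(x_{12}-\tfrac34\big)+(w-0.9)=0.02\,(p_1-p_2)\in(-0.02,\,0.02).
\end{equation}
Applying~\eqref{eq:foc} to both agents gives, for $j=1,2$,
\begin{align*}
x_{1j}<\tfrac34&\ \Longrightarrow\ \tfrac56\sqrt{w/3}<p_j<\tfrac65\sqrt{1-w}\ \Longrightarrow\ w<0.88,\\
x_{1j}>\tfrac34&\ \Longrightarrow\ \tfrac52\sqrt{1-w}<p_j<\tfrac65\sqrt{w/3}\ \Longrightarrow\ w>0.92.
\end{align*}
If the first case occurs for some $j$, the second occurs for neither, and the left side of~\eqref{eq:budget} is below $-0.02$. If the second occurs, the left side is similarly above $0.02$. Hence $x_1=(\frac34,\frac34,w)$. Now~\eqref{eq:foc} gives $p_j=r_{1j}\sqrt{w/3}$, and~\eqref{eq:budget} becomes
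\[
w-0.9=0.02\,(r_{11}-r_{12})\sqrt{w/3}.
\]
This quadratic in $\sqrt w$ has exactly one positive root, so the CE is unique.

\emph{Step 2: the cost of a wrong sample.} If $\theta_{11}\le\theta_{12}$, then $w\le0.9$. By concavity of $f$, the true utility of agent~1 then satisfies
\[
u_1(e_1)-u_1(x_1)\ge\frac{0.02}{20}\big(6f'(0.77)-5f'(0.73)\big)=\frac1{4000}\Big(\frac6{\sqrt{0.77}}-\frac5{\sqrt{0.73}}\Big)>\frac1{5000}.
\]

\emph{Step 3: wrong samples persist.} Let $v=(1,-1,0)$. By Step~1, $v^\top\phi(x_{t,1})=0$ for all $t>t_0$. For such $t$ we therefore have $v^\top\widetilde Q_{t,1}v\le t_0$, and Cauchy--Schwarz gives $v^\top\widetilde Q_{t,1}^{-1}v\ge4/t_0$. Also $\alpha_t\ge1$ and $v^\top\bar\theta_{t,1}\le1$.

Given the past, $v^\top\theta'_{t,1}$ is thus Gaussian with mean at most $1$ and variance at least $4/t_0$. It is nonpositive with probability at least $q=\PP(\mathcal N(0,1)\ge\sqrt{t_0}/2)>0$. Projection onto the cube clips each coordinate, which preserves weak inequalities between coordinates. By Step~2, every round $t>t_0$ has $\lSI(x_t)\ge1/5000$ with conditional probability at least $q$.

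Both $\lFD$ and $\lCE$ are at least $\lSI$, so the bounds in expectation hold with $c=q/5000$. The almost sure bounds follow from the strong law for bounded martingale differences.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Here the correct price is determined by agent~3. Learning it requires giving her unequal amounts of the two resources. An imbalance $\zeta$ costs about $|\zeta|$, while the information it yields is proportional to $\zeta^2$.

\begin{proof}
Let $\eps=T^{-1/3}/100$, and consider the two economies
\[
\theta_1^*=(1,\tfrac12),\qquad\theta^*_2=(\tfrac12,1),\qquad\theta_3^*=(1+\eta,1-\eta),\qquad\eta=\pm\eps.
\]

\emph{Step 1: one round.} Fix $x\in\cX$ and $p$. Put $a_i=4u_i(x_i)$, $A_i=4V_i(p)$ and $G=4\lCE(x,p)=\sum_i(A_i-a_i)^+$. Let $\zeta=x_{31}-x_{32}$, and let $d$ be $p_1-p_2$ clipped to $[-\frac13,\frac13]$.

Every budget equals $\frac13$. If no clipping occurs, the bundles $(\frac23(1-d),0)$ and $(0,\frac23(1+d))$ are affordable. If clipping occurs, the whole of the cheaper resource is affordable, and every agent likes it at least as much as either bundle. Hence
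\[
A_1\ge\tfrac23(1-d),\qquad A_2\ge\tfrac23(1+d),\qquad A_3\ge\tfrac23\big(1-\eta d+|\eta-d|\big).
\]
The endowment also gives $A_3\ge\frac23$. The feasibility constraints $\sum_i(x_{i1}+x_{i2})\le2$ and $\sum_i(2x_{i1}+x_{i2})\le3$ give
\[
a_1+a_2+a_3\le2+\eps|\zeta|,\qquad 2a_1+a_2+\tfrac32a_3\le3-\tfrac12\zeta+\tfrac32\eps|\zeta|.
\]
Subtract these from the corresponding combinations of the $A_i$, using $A_3\ge\frac23$ in the second. Together with the mirror image of the second inequality, which exchanges the two resources and agents 1 and 2, this yields
\begin{equation}\label{eq:two}
G\ge\tfrac23\big(|\eta-d|-\eta d\big)-\eps|\zeta|,\qquad (1-3\eps)|\zeta|\le4G+\tfrac43|d|.
\end{equation}
Since $|\zeta|\le1$ and $\eps\le0.01$, the first inequality in~\eqref{eq:two} gives $|d|\le2G+3\eps$. The second then gives
\begin{equation}\label{eq:zeta}
|\zeta|\le7G+5\eps.
\end{equation}
If $\eta d\le0$, the first inequality in~\eqref{eq:two} now gives $G\ge\frac23\eps-\eps(7G+5\eps)$. Therefore
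\begin{equation}\label{eq:wrong}
\eta d\le0\quad\Longrightarrow\quad G\ge\eps/2.
\end{equation}

\emph{Step 2: indistinguishability.} Let $\PP_\pm$ be the laws of the $T$-round history in the two economies, and let $H_\pm=\EE_\pm\sum_tG_t$. We claim that $\max(H_+,H_-)\ge\eps T/8$. Suppose that $H_+\le\eps T/8$. The two economies differ only in the mean of $y_{t,3}$, by $\eps\zeta_t/2$. The chain rule for relative entropy, $\zeta_t^2\le|\zeta_t|$ and~\eqref{eq:zeta} give
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_+\|\PP_-)=\frac{\eps^2}8\,\EE_+\sum_t\zeta_t^2\le\frac{\eps^2}8(7H_++5\eps T)\le\eps^3T=10^{-6}.
\end{equation}
By Pinsker's inequality, $\PP_+(d_t\le0)+\PP_-(d_t>0)\ge\frac12$ for every $t$. Then~\eqref{eq:wrong} gives $H_++H_-\ge\eps T/4$, which proves the claim. So $\EE[\LCE_T]\ge\eps T/32$ in one of the two economies.

\emph{Step 3: strictly concave features.} Let $\rho<1$ satisfy $\xi:=\max_{s\in[0,1]}(s^\rho-s)\le\eps/300$, and keep $G_t$ defined by the linear utilities. In~\eqref{eq:kl}, $\zeta_t^2$ is replaced by a quantity at most $|\zeta_t|+\xi$, and the bound $\eps^3T$ still holds. Each utility increases by at most $\xi/2$, so $\lCE$ changes by at most $3\xi/2$ per round. Hence $\EE[\LCE_T]\ge\eps T(\frac1{32}-\frac1{200})\ge T^{2/3}/4000$ in one of the two economies.
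\end{proof}

\section{Further Discussions}

\subsection{On the original proof}\label{app:gap}

Lemma~B.3 of~\cite{guo} states that the sampled utility is optimistic at a \emph{fixed} bundle with constant probability. Their Lemma~B.5 applies it to the agent's true demand at the prices $p_t$. Those prices are computed from the same sample, so that bundle is not fixed. For the FD loss, their Lemma~C.2 also treats the true equilibrium bundle as affordable at $p_t$, which it need not be. The economy of Theorem~\ref{thm:linear} exploits this dependence of an agent's budget set on her own sample.

\subsection{On the normalization of the features}\label{app:norm}

Theorem~\ref{thm:main}(a) extends to all continuous, strictly increasing $\phi_j:[0,1]\to[0,1]$. As in the proof of \cite[Lemma~B.1]{guo}, the bound $\dot\mu\ge C_\mu$ is then understood on the interval spanned by the values $\theta^\top\phi(z)$. That interval has length at most $1/C_\mu$.

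Let $c_j=\phi_j(1)-\phi_j(0)$. Use the features $1$ and $(\phi_j-\phi_j(0))/c_j$, with parameters $\theta^\top\phi(0)$ and $c_j\theta_j$. The utilities are unchanged, and the new features lie in $[0,1]^{m+1}$. The first parameter varies by at most $1/C_\mu$, and the others are nonnegative with sum at most $1/C_\mu$. So the new parameter set has diameter at most $\sqrt3/C_\mu<2/C_\mu$. Appendix~\ref{app:tech} therefore applies with $m+1$ in place of $m$, and the proof of part (a) is unchanged.

\end{document}
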